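# Optimal Regret from Two Function Values for Every Gradient Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization over a convex body in $\mathbb R^d$ when each loss can be evaluated at only two points. The worst-case regret over $T$ rounds is of order $\sqrt{dT}$, and we determine how far it falls when the gradients concentrate along unknown directions. If they lie in an unknown $k$-dimensional subspace, the minimax regret is $\min\{T,\sqrt{dT},\sqrt{kT}+dk\}$ up to logarithmic factors. For $T\ge d^2$ we find the corresponding rate for every spectrum of the gradient second-moment matrix. One polynomial-time algorithm attains all of these rates without prior knowledge. It sees each gradient through a single random projection, and averages these projections to learn where to probe.

## 1 Introduction

Many learning systems can evaluate a loss more easily than they can differentiate it. A standard model for this situation is online convex optimization with two-point feedback [1]. In each round the learner picks two points of a convex set and sees the values of that round's loss at both. For Lipschitz losses on the unit ball of $\mathbb R^d$, the optimal regret is of order $\sqrt{dT}$ [2, 3], which is $\sqrt d$ times the regret attainable with gradients.

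Several lines of work reduce this factor by assuming structure. Sparsity in a known basis helps [4, 5]. In smooth unconstrained problems, so does a low latent dimension [6] or a rapidly decaying Hessian spectrum [7, 8]. The latter analyses use the fact that random motion along flat directions does little harm. Under a constraint this fails, because such motion pushes the iterate against the boundary.

Another approach is to learn the directions in which the gradients vary and adapt the probes to them, as CMA-ES [9] and ASEBO [10] do. Adaptive sampling with guarantees is known in related problems where one samples from a fixed list of coordinates or examples [11, 12]. To our knowledge, the basic question for two-point feedback has remained open: *can the ambient dimension be replaced by the effective rank of the gradients, and what is the price of not knowing their directions?*

We answer both parts. For gradients in an unknown $k$-dimensional subspace, the regret $\sqrt{kT}$ of a learner who knows the subspace is attainable up to an additive $dk$, ignoring logarithms. This holds for nonsmooth losses, any convex body and an adaptive adversary. The additive term is necessary whenever it is smaller than the worst-case regret, even for i.i.d. affine losses. Both bounds extend to arbitrary spectra.

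Two applications motivate the model. Memory-limited training uses two forward passes [8], or one forward-mode derivative [13], per minibatch. Our results describe how much a decaying gradient spectrum can help such methods on constrained convex problems. In distributed optimization, a server may ask each client for a single linear measurement of its gradient. Our algorithm learns which measurements to request from these scalar replies alone.

## 2 Results

Let $\mathcal X$ be a compact convex subset of the unit ball of $\mathbb R^d$ that contains a known ball with center $x^\circ$ and radius $r>0$. In round $t$, an adversary who sees all earlier rounds chooses a convex $1$-Lipschitz function $f_t:\mathcal X\to\mathbb R$. The learner chooses $p_t,p_t'\in\mathcal X$ and observes $f_t(p_t)$ and $f_t(p_t')$. Its regret is
$$
\mathrm{Reg}=\sum_{t=1}^T\frac{f_t(p_t)+f_t(p_t')}2-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).
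$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Lambda=\log(3dT)$, and $c,C$ for positive absolute constants.

Let $g_t=\nabla f_t(p_t)$, which exists almost surely for our algorithm, and let $G=\sum_tg_tg_t^\top$. For a spectrum $\lambda_1\ge\dots\ge\lambda_d\ge0$, define
$$
\tau=\sum_{j=1}^d\sqrt{\lambda_j},\qquad
\beta=\min_{0\le k\le d}\Big\{dk+\sqrt{d\textstyle\sum_{j>k}\lambda_j}\Big\},
$$
where $k$ ranges over integers. We write $\tau(G)$ and $\beta(G)$ when the spectrum is that of $G$.

The algorithm maintains subspaces $U_1,\dots,U_L$ that only grow. The subspace $U_\ell$ collects directions whose estimated gradient energy has reached a threshold $\theta_\ell$. Let $Q_\ell$ be the orthogonal projector onto $U_\ell^\perp$. Put $W_0=\{0\}$, $W_\ell=U_1+\dots+U_\ell$ and $W_{L+1}=\mathbb R^d$, and let $\Pi_\ell$ be the projector onto $W_\ell\cap W_{\ell-1}^\perp$. Then $\Pi_1+\dots+\Pi_{L+1}=I$.

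> **Algorithm 1: Spectral Probing**
>
> Set $L=\lceil\log_2(2T)\rceil$, $M=2L+1$, $\theta_\ell=2^{L-\ell}$, $\rho=r/(2T)$ and $h=\rho/(dT)^4$. Start from $x_1=x^\circ$, $U_\ell=\{0\}$ and $S_\ell=0$. In round $t$:
>
> 1. Pick one of the $M$ options $Q_1,\dots,Q_L,\Pi_1,\dots,\Pi_{L+1}$ uniformly. Draw a centered Gaussian vector $u_t$ with this covariance.
> 2. Independently draw $w_t$ uniformly from the centered ball of radius $\rho$. Play $p_t=(1-\frac1T)x_t+\frac1Tx^\circ+w_t$ and $p_t'=p_t+hu_t/\|u_t\|$. Set $y_t=\|u_t\|(f_t(p_t')-f_t(p_t))/h$.
> 3. If $Q_\ell$ was picked, set $\hat g_t=0$ and add $\frac M2y_t^2(u_tu_t^\top-Q_\ell)$ to $S_\ell$. While $Q_\ell S_\ell Q_\ell$ has an eigenvector with eigenvalue at least $\theta_\ell$, add it to $U_\ell$ and update $Q_\ell$.
> 4. If $\Pi_\ell$ was picked, set $\hat g_t=My_tu_t$.
> 5. Let $x_{t+1}$ be the projection onto $\mathcal X$ of $x_t-\hat g_t/(\sum_{s\le t}\|\hat g_s\|^2)^{1/2}$.

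We use the convention $0/0=0$. Both queries lie in $\mathcal X$, since $\rho+h\le r/T$. A round takes $O(d^3L)$ arithmetic operations and one projection, and the memory is $O(d^2L)$.

**Theorem 1.** *Against every adversary, Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{Reg}\le C\,\mathbb E\big[\Lambda\,\tau(G)+\Lambda^3\beta(G)\big]+C.
$$

**Theorem 2.** *Let $\mathcal X$ be the unit ball and $T\ge d^2$. Fix a spectrum with $\sum_j\lambda_j\le T$. For every algorithm there are i.i.d. $1$-Lipschitz affine losses such that the $j$th eigenvalue of $\mathbb EG$ is at most $\lambda_j$ for every $j$, and*
$$
\mathbb E\,\mathrm{Reg}\ge\frac{c\,(\tau+\beta)}{1+\log d}.
$$

**Theorem 3.** *Let $1\le k\le d$ and $T\ge1$. Suppose all gradients lie in an unknown $k$-dimensional subspace, and put*
$$
\mathcal R=\min\big\{T,\ \sqrt{dT},\ \sqrt{kT}+dk\big\}.
$$
*Algorithm 1 has expected regret at most $C\Lambda^3\mathcal R$. On the unit ball, every algorithm has expected regret at least $c\mathcal R$ on some such instance.*

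We make a few comments before proving these statements.

Both $\tau$ and $\beta$ are nondecreasing in each eigenvalue and concave in $G$. For $\beta$, note that $\sum_{j>k}\lambda_j$ is the minimum of $\operatorname{tr}(QG)$ over projectors $Q$ of rank $d-k$. By Jensen's inequality, Theorems 1 and 2 therefore match for every spectrum, up to logarithmic factors and an additive constant.

Both quantities are at most $\sqrt{d\operatorname{tr}G}\le\sqrt{dT}$, so we recover the bound of [2, 3] up to logarithms. The quantity $\tau$ is the one in the regret bound of full-matrix AdaGrad [14], which observes entire gradients. When $\lambda_j\asymp Tj^{-2}$ and $T\ge d^2$, the optimal regret is $\sqrt T+d^{2/3}T^{1/3}$ up to logarithms.

For $T\ge d$, Theorem 3 has three regimes. Low rank does not help until $T\approx dk^2$. The regret then stays near $dk$ until $T\approx d^2k$. After that it matches the rate for a known subspace. Dividing by $T$ gives the optimal error in stochastic optimization: the upper bound follows by averaging the played points, and the proof of the lower bound applies to any output point.

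Several ingredients come from earlier work. Recovering second moments by averaging independent random measurements of different vectors is the technique of Krishnamurthy, Azizyan and Singh [15, 16]. Adding a direction when its residual energy crosses a threshold is the online PCA rule of Karnin and Liberty [17], who observe whole vectors. Volume arguments for counting added directions appear in lifelong learning [18]. Here each estimate $S_\ell$ measures only the current residual, so its noise depends on the residual energy rather than on $T$. This is what produces an additive cost with only logarithmic dependence on the horizon.

**Proof of Theorem 1.** We use two known inequalities.

**Theorem 4** (Matrix Freedman inequality [19]). *Let $Y_t$ be a martingale of symmetric $d\times d$ matrices with $Y_0=0$ and increments $\|D_t\|\le b$. For $a,\sigma>0$,*
$$
\mathbb P\Big(\exists t:\ \|Y_t\|\ge a,\ \Big\|\sum_{s\le t}\mathbb E_{s-1}D_s^2\Big\|\le\sigma^2\Big)\le2d\exp\Big(\frac{-a^2/2}{\sigma^2+ab/3}\Big).
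$$

**Theorem 5** (Lenglart's inequality [20]). *Let $X_t\ge0$ be adapted and $A_t$ be predictable and nondecreasing, with $X_0=A_0=0$. If $\mathbb EX_\sigma\le\mathbb EA_\sigma$ for all bounded stopping times $\sigma$, then $\mathbb E\sqrt{X_T}\le3\,\mathbb E\sqrt{A_T}$.*

The variance of the gradient estimate is a sum over the blocks $\Pi_\ell$ of dimension times gradient energy. We will show that blocks with much energy have small dimension. A subscript $t$ on a projector denotes its value at the start of round $t$.

*Step 1: from regret to variance.* Let $\tilde g_t$ be $\hat g_t$ with $y_t$ replaced by $\langle g_t,u_t\rangle$. Appendix A shows that $\sum_t\mathbb E\|\hat g_t-\tilde g_t\|\le10$. Conditionally on the past, $f_t$ and $w_t$, the vector $\tilde g_t$ has mean $\sum_\ell\Pi_{\ell,t}g_t=g_t$ and second moment $M\sum_\ell(\operatorname{rank}\Pi_{\ell,t}+2)\|\Pi_{\ell,t}g_t\|^2$. These second moments sum to at most
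$$
V=3M\sum_{\ell=1}^{L+1}\sum_{t=1}^T\operatorname{rank}(\Pi_{\ell,t})\,\|\Pi_{\ell,t}g_t\|^2\ \le\ 3Md\operatorname{tr}G. \tag{1}
$$

Let $x^*$ be the best point in hindsight. Since $\|p_t-x_t\|\le2/T$ and $\|p_t'-p_t\|\le1/T$, convexity gives $\mathrm{Reg}\le\sum_t\langle g_t,x_t-x^*\rangle+3$. The standard bound for projected gradient descent with these step sizes on a set of diameter at most $2$ is [21]
$$
\sum_t\langle\hat g_t,x_t-x^*\rangle\le3\Big(\sum_t\|\hat g_t\|^2\Big)^{1/2}.
$$
The sum $\sum_t\langle g_t-\tilde g_t,x_t\rangle$ has mean zero. Applying Theorem 5 twice,
$$
\mathbb E\,\mathrm{Reg}\le3\,\mathbb E\Big(\sum_t\|\tilde g_t\|^2\Big)^{1/2}+\mathbb E\Big\|\sum_t(\tilde g_t-g_t)\Big\|+C\le12\,\mathbb E\sqrt V+C. \tag{2}
$$

*Step 2: one threshold.* Let $S_{\ell,t}$ be the value of $S_\ell$ after round $t$, and define
$$
H_{\ell,t}=\sum_{s\le t}Q_{\ell,s}g_sg_s^\top Q_{\ell,s},\qquad R_{\ell,t}=\operatorname{tr}H_{\ell,t},\qquad N(\theta)=\log\det(I+G/\theta).
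$$
The first lemma below, proved in Appendix A, says that a small residual keeps the estimate accurate. The second says that an accurate estimate keeps the residual small.

**Lemma 6.** *There is an absolute constant $C_1\ge4$ such that, with probability at least $1-C/(dT)$, we have $\|S_{\ell,t}-H_{\ell,t}\|\le\theta_\ell/4$ for all $\ell,t$ satisfying*
$$
\theta_\ell\ge C_1d\Lambda^4\quad\text{and}\quad R_{\ell,t}\le\frac{\theta_\ell^2}{C_1d\Lambda^2}.
$$

**Lemma 7.** *Suppose $\theta_\ell\ge4$ and $\|S_{\ell,s}-H_{\ell,s}\|\le\theta_\ell/4$ for all $s\le t$. Then after round $t$,*
$$
\dim U_\ell\le4N(\theta_\ell)\qquad\text{and}\qquad R_{\ell,t}\le10\,\theta_\ell N(\theta_\ell). \tag{3}
$$

*Proof.* Drop the index $\ell$ and let $G_s=\sum_{i\le s}g_ig_i^\top$. The range of $Q$ only shrinks, so $QH_sQ=QG_sQ$ for every value that $Q$ takes during round $s$. After round $s-1$, all eigenvalues of $QS_{s-1}Q$ are below $\theta$. Throughout round $s$, the matrix $A=QG_sQ$ therefore satisfies $\|A\|\le5\theta/4+1\le2\theta$. Every unit vector $v$ added in that round satisfies $v^\top Av\ge3\theta/4$.

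Consider the potential
$$
\Psi=\log\det(I+G_s/\theta)-\log\det(I+QG_sQ/\theta),
$$
which starts at $0$ and never exceeds $N(\theta)$.

When $g_s$ arrives, put $K=\theta I+G_{s-1}$. The first term grows by
$$
\log\Big(1+\sup_x\{2\langle x,g_s\rangle-x^\top Kx\}\Big).
$$
The second grows by the same expression with $x$ restricted to the range of $Q$. So $\Psi$ does not decrease.

When $v$ is added, the second determinant becomes that of the compression of $I+A/\theta$ to $v^\perp$. By Cramer's rule, it is multiplied by $v^\top(I+A/\theta)^{-1}v$. Since $1/(1+x)\le1-x/3$ on $[0,2]$, this factor is at most $3/4$. So $\Psi$ grows by at least $1/4$, which proves the dimension bound.

Finally, $\operatorname{tr}(QG_sQ)$ grows by $\|Q_sg_s\|^2$ when $g_s$ arrives, and falls by at most $2\theta$ when a vector is added. Using $x\le2\log(1+x)$ on $[0,2]$ and $\Psi\ge0$,
$$
R_t\le\operatorname{tr}(QG_tQ)+2\theta\dim U\le2\theta N(\theta)+8\theta N(\theta).\qquad\square
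$$

*Step 3: all thresholds.* Work on the event of Lemma 6, and write $\tau=\tau(G)$ and $\beta=\beta(G)$. We claim that
$$
V\le C(\Lambda^2\tau^2+\Lambda^6\beta^2). \tag{4}
$$
If $\beta<d$, the minimum defining $\beta$ is attained at $k=0$. Then $\beta^2=d\operatorname{tr}G$, and (4) follows from (1).

Assume $\beta\ge d$, and let $k$ attain the minimum. For $\theta\ge\beta$,
$$
N(\theta)\le k\log(1+T)+\frac1\theta\sum_{j>k}\lambda_j\le\frac{\Lambda\beta}d+\frac{\beta^2}{d\theta}\le\frac{2\Lambda\beta}d. \tag{5}
$$
Put $\theta^*=21C_1\Lambda^4\beta$. If $\theta_\ell\ge\theta^*$, then $\theta_\ell\ge C_1d\Lambda^4$, and (5) gives
$$
10\,\theta_\ell N(\theta_\ell)+1\le\frac{\theta_\ell^2}{C_1d\Lambda^2}.
$$
Suppose (3) holds after round $t-1$. Since $R_{\ell,t}\le R_{\ell,t-1}+1$, Lemma 6 applies at time $t$, and Lemma 7 gives (3) after round $t$. By induction, (3) holds at all times for every such $\ell$.

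If $\theta_1<\theta^*$, then $T<\theta^*$, and (1) gives $V\le3M\beta\theta^*$, which implies (4). Otherwise let $\ell^*$ be the last index with $\theta_\ell\ge\theta^*$, so that $\theta_{\ell^*}<2\theta^*$. By construction,
$$
\operatorname{rank}\Pi_\ell\le\dim U_\ell\quad(\ell\le L),\qquad\sum_{j>\ell}\|\Pi_jg\|^2\le\|Q_\ell g\|^2\quad\text{for all }g.
$$
Also $\theta N(\theta)^2\le\tau^2$, because $\log(1+x)\le\sqrt x$. We split the double sum in (1) into three parts.

- Since $\theta_1\ge T$, we have $N(\theta_1)\le1$. Block $1$ contributes at most $4\operatorname{tr}G\le4\tau^2$.
- Each block with $2\le\ell\le\ell^*$ contributes at most $4N(\theta_\ell)R_{\ell-1,T}\le80\,\theta_\ell N(\theta_\ell)^2\le80\tau^2$.
- The remaining blocks together contribute at most $dR_{\ell^*,T}\le40\Lambda\beta\theta^*$.

As $M\le C\Lambda$, this proves (4). Outside the event of Lemma 6 we still have $V\le3MdT$, which adds at most a constant to $\mathbb E\sqrt V$. The theorem follows from (2). $\square$

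**Proof of Theorems 2 and 3.** Both lower bounds come from the following statement.

**Proposition 8.** *Let $\mathcal X$ be the unit ball, $1\le k\le d\le T$ and $0<\lambda\le T/k$. For every algorithm there are i.i.d. $1$-Lipschitz affine losses, with gradients in a fixed $k$-dimensional subspace, such that*
$$
\mathbb E\,\mathrm{Reg}\ge c\max\Big\{k\sqrt\lambda,\ \min\{dk,\sqrt{dk\lambda}\}\Big\}.
$$
*If $T\ge dk$, then also $\|\mathbb EG\|\le\lambda$.*

For Theorem 2, apply the proposition with $\lambda=\lambda_k$ for each $k$ with $\lambda_k>0$. This gives the lower bound $c\max\{a,b\}$, where
$$
a=\max_kk\sqrt{\lambda_k},\qquad b=\max_k\min\{dk,\sqrt{dk\lambda_k}\}.
$$
Clearly $\tau\le a(1+\log d)$. For $j>b/d$ we have $\lambda_j\le b^2/(dj)$. Taking $k=\lfloor b/d\rfloor$ in the definition of $\beta$ gives $\beta\le b+b\sqrt{1+\log d}$. This proves Theorem 2.

For Theorem 3, the upper bound follows from $\tau\le\sqrt{kT}$, $\beta\le\min\{dk,\sqrt{dT}\}$ and $\mathrm{Reg}\le2T$. If $T\ge d$, the lower bound is the proposition with $\lambda=T/k$. If $T<d$, apply it to the first $T$ coordinates with rank one and $\lambda=T$, which gives $cT$.

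The main construction for Proposition 8 hides a small mean gradient behind noise from an unknown subspace. The difficulty is that an adaptive learner can search for directions in which this noise nearly vanishes. Appendix B shows that finding each such direction costs order $k^2$ measurements on average, and deduces the following lemma.

**Lemma 9.** *Suppose $n$ vectors $u_t$ are chosen adaptively, and let $\bar m$ be the posterior mean of $m$ given the responses $y_t$. The $\xi_t$ below are i.i.d. and independent of the unknown parameters.*

*(a) Let $Z=[B,m]\in\mathbb R^{d\times k}$ have independent standard Gaussian entries, with last column $m$. Let $y_t=\langle u_t,B\xi_t+\varepsilon m\rangle$, where $\xi_t$ is uniform on the unit sphere of $\mathbb R^{k-1}$, and $B\xi_t=0$ if $k=1$. Then $\mathbb E\|\bar m\|^2\le C_2n(k^{-2}+\varepsilon^2)$.*

*(b) Let $m\sim N(0,I_k)$ and $y_t=\langle u_t,\xi_t+\varepsilon m/\sqrt k\rangle$, where $\xi_t$ consists of the first $k$ coordinates of a uniform unit vector in $\mathbb R^{k+16}$. Then $\mathbb E\|\bar m\|^2\le C_2n\varepsilon^2$.*

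*Here $C_2\ge1$ is an absolute constant.*

*Proof of Proposition 8.* We use losses $f_t(x)=\langle g_t,x\rangle+o_t$, with independent offsets $o_t$ uniform on $[0,10^4T]$. Given an algorithm, define a simulated learner that observes only $\langle g_t,p_t'-p_t\rangle$ and replaces $f_t(p_t)$ by an independent copy of $o_t$. Whenever $\|g_t\|\le1$ almost surely, the real and simulated transcripts are within $10^{-4}$ in total variation. Set $c_0=1/(200C_2)$.

*Unknown subspace.* Put
$$
n_0=\min\{T,dk^2\},\qquad\varepsilon=\sqrt{d/n_0}\le1,\qquad s=\tfrac1{400}\min\{1,\sqrt{k\lambda/n_0}\}.
$$
With $Z$ and $\xi_t$ as in Lemma 9(a), let
$$
g_t=s\chi_t(B\xi_t+\varepsilon m)/\sqrt d,
$$
where the $\chi_t$ are independent Bernoulli variables with mean $c_0n_0/T$.

Call $Z$ admissible if $\|Z\|\le200\sqrt d$. Since $\mathbb E\|Z\|\le\sqrt d+\sqrt k$, this has probability at least $0.99$. For admissible $Z$, the gradients lie in the column space of $Z$ and have norm at most $1$. If $T\ge dk$, then $\varepsilon^2\le1/k$, and so
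$$
\|\mathbb E[G\mid Z]\|\le c_0n_0s^2\cdot200^2\cdot2/k\le\lambda.
$$

Let $\bar p$ be the average of all $2T$ played points, and let $\Delta=\|m\|+\langle m,\bar p\rangle\in[0,2\|m\|]$. Comparing with the fixed point $-m/\|m\|$ gives
$$
\mathbb E[\mathrm{Reg}\mid Z]\ge\frac{c_0n_0s\varepsilon}{\sqrt d}\,\mathbb E[\Delta\mid Z]. \tag{6}
$$
For the simulated learner, condition on all the $\chi_t$ and apply Lemma 9(a) with $n=\sum_t\chi_t$. This gives $\mathbb E\|\bar m\|^2\le2C_2c_0d=d/100$, so $|\mathbb E\langle m,\bar p\rangle|\le0.1\sqrt d$. Also $\mathbb E\|m\|\ge\sqrt{2d/\pi}\ge0.79\sqrt d$. By Cauchy–Schwarz, inadmissible $Z$ contribute at most $0.2\sqrt d$ to $\mathbb E\Delta$.

Hence some admissible $Z$ has $\mathbb E[\Delta\mid Z]\ge0.49\sqrt d$. Passing to the real learner loses at most $10^{-4}\cdot400\sqrt d$. By (6), the regret is at least $cn_0s\varepsilon$. Since $k\lambda\le T$, this is of order $\min\{dk,\sqrt{dk\lambda}\}$.

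*Known subspace.* Work in the first $k$ coordinates, with $m$ and $\xi_t$ as in Lemma 9(b). Let
$$
g_t=s(\xi_t+\varepsilon m/\sqrt k),\qquad\varepsilon=\sqrt{c_0k/T},\qquad s=\tfrac1{400}\sqrt{k\lambda/T}.
$$
Call $m$ admissible if $\|m\|\le200\sqrt k$. Then $\|g_t\|\le1$, and for $T\ge dk$ we have $\|\mathbb E[G\mid m]\|\le Ts^2(1/k+200^2\varepsilon^2)\le\lambda$. Lemma 9(b) gives $\mathbb E\|\bar m\|^2\le k/100$. The same argument, with $k$ in place of $d$, yields regret at least $cTs\varepsilon$, which is of order $k\sqrt\lambda$.

Taking the better of the two constructions completes the proof. $\square$

## 3 Conclusion

With two function values per round, the optimal regret is governed by two quantities. The first, $\tau$, is necessary even when the gradient directions are known. The second, $\beta$, accounts for finding them. A single efficient algorithm attains their sum up to logarithmic factors.

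Some questions remain. We have not optimized the logarithms, and our lower bound for general spectra requires $T\ge d^2$, although the result for exact rank holds at every horizon. The algorithm uses exact function values and stores $d\times d$ matrices, so versions that tolerate evaluation noise or use less memory would be useful. It would also be interesting to determine how the additive cost $dk$ falls when more than two evaluations are allowed.

## A Bounding the Estimation Error

**Finite differences.** We use two perturbation scales, as in [2]. Let $\delta_t=y_t-\langle g_t,u_t\rangle$. Condition on the past, $f_t$, the chosen option and $u_t\ne0$. The function $D(x)=\langle\nabla f_t(x),u_t/\|u_t\|\rangle$ is defined almost everywhere and takes values in $[-1,1]$. By convexity,
$$
0\le\delta_t\le\|u_t\|\,\big(D(p_t')-D(p_t)\big).
$$
The points $p_t$ and $p_t'$ are uniform on balls of radius $\rho$ whose centers are $h$ apart. Their laws are within $1-(1-h/\rho)^d\le dh/\rho$ in total variation. So the conditional mean of $\delta_t$ is at most $2\|u_t\|/(d^3T^4)$. Since $M\le5T$ and $\mathbb E\|u_t\|^2\le d$,
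$$
\sum_t\mathbb E\|\hat g_t-\tilde g_t\|\le M\sum_t\mathbb E\big[\delta_t\|u_t\|\big]\le10.
$$

Both $|y_t|$ and $|\langle g_t,u_t\rangle|$ are at most $\|u_t\|$. Replacing the first by the second therefore changes the increment of any $S_\ell$ by at most $M\delta_t\|u_t\|(\|u_t\|^2+1)$ in norm. The sum of these quantities has mean at most $C/(dT)$. By Markov's inequality, it is at most $1$ except with probability $C/(dT)$.

**Proof of Lemma 6.** Fix $\ell$ with $\theta=\theta_\ell\ge C_1d\Lambda^4$. Write $Q=Q_{\ell,t}$, and let $\mathbb E_{t-1}$ condition on the past, $f_t$ and $w_t$. After the replacement above, the increment of $S_\ell$ is
$$
X_t=\mathbf 1\{\text{option }Q_\ell\text{ is picked}\}\cdot\tfrac M2\langle g_t,u_t\rangle^2(u_tu_t^\top-Q).
$$
For $u\sim N(0,Q)$ we have $\mathbb E\langle g,u\rangle^2uu^\top=\|Qg\|^2Q+2Qgg^\top Q$. Hence $\mathbb E_{t-1}X_t=Qg_tg_t^\top Q$.

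Next, $(uu^\top-Q)^2\preceq\|u\|^2uu^\top+I$. For a unit vector $z$, Hölder's inequality gives
$$
z^\top(\mathbb E_{t-1}X_t^2)z\le\tfrac M4\,\mathbb E_u\big[\langle g_t,u\rangle^4(\|u\|^2\langle z,u\rangle^2+1)\big]\le CMd\|Qg_t\|^4.
$$
Since $\|g_t\|\le1$, it follows that $\|\sum_{s\le t}\mathbb E_{s-1}X_s^2\|\le Cd\Lambda R_{\ell,t}$.

Let $X_t'=X_t$ if $\langle g_t,u_t\rangle^2\le20\Lambda$ and $\|u_t\|^2\le20d\Lambda$, and let $X_t'=0$ otherwise. These conditions fail with conditional probability at most $4d(3dT)^{-10}$. So they hold in all rounds except with probability $1/(dT)$. By Cauchy–Schwarz and $\mathbb E_{t-1}\|X_t\|^2\le CMd^2$, we also have $\sum_t\|\mathbb E_{t-1}(X_t-X_t')\|\le C$.

The increments $X_t'-\mathbb E_{t-1}X_t'$ have norm at most $b=Cd\Lambda^3$, and their conditional second moments are dominated by those of $X_t$. Apply Theorem 4 with $a=\theta/8$ and $\sigma^2=C\theta^2/(C_1\Lambda)$. For $C_1$ large, the failure probability is at most $2de^{-4\Lambda}$, and the constant errors from truncation and finite differences total at most $\theta/8$. A union bound over $\ell$ finishes the proof. $\square$

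## B Bounding the Posterior Mean

We prove Lemma 9 by integrating by parts against the Gaussian prior, as in the van Trees inequality [22]. We fix the learner's internal randomness throughout.

Suppose a random vector $z$ has density proportional to $e^{-\|z\|^2/2}\mathcal L(z)$, where $\mathcal L\ge0$ is bounded and Lipschitz. For every affine vector field $F$,
$$
\mathbb E\big[\langle z,F(z)\rangle-\operatorname{div}F(z)\big]=\mathbb E\langle F(z),\nabla\log\mathcal L(z)\rangle. \tag{7}
$$
Zeros of $\mathcal L$ cause no difficulty, since $\nabla\mathcal L=0$ almost everywhere on that set.

We also need two Fisher informations. Let $\zeta$ be one coordinate of a uniform unit vector in $\mathbb R^\kappa$, with $\kappa\ge16$. Its density $q$ is proportional to $(1-\zeta^2)_+^{(\kappa-3)/2}$ and is continuously differentiable. Since $\zeta^2$ has the $\mathrm{Beta}(\frac12,\frac{\kappa-1}2)$ distribution, the informations for location and scale are
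$$
\mathbb E\Big(\frac{(\kappa-3)\zeta}{1-\zeta^2}\Big)^2=\frac{(\kappa-2)(\kappa-3)}{\kappa-5}\le2\kappa,\qquad
\mathbb E\Big(\frac{(\kappa-3)\zeta^2}{1-\zeta^2}-1\Big)^2=\frac{3(\kappa-3)}{\kappa-5}-1\le3. \tag{8}
$$

**Part (b).** Normalize each nonzero $u_t$ to unit length, and let $\mathcal L$ be the likelihood of the responses. By (7) with constant $F$, the vector $\bar m$ is the posterior mean of $\nabla\log\mathcal L(m)$. Given $m$, this score is a sum of $n$ martingale differences. By (8), each has second moment at most $2(k+16)\varepsilon^2/k$. Jensen's inequality gives the claim.

**Part (a).** Put $\kappa=k-1$. We give the learner extra information, which can only increase $\mathbb E\|\bar m\|^2$. The learner will know $(I-P)Z$ exactly, for a projector $P$ that starts at $I$. To *reveal* a unit vector $e$ in the range of $P$ means to disclose $Z^\top e$ and replace $P$ by $P-ee^\top$.

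If $Pu_t=0$, the law of $y_t$ depends only on known quantities. Otherwise, rescale $u_t$ so that $e=Pu_t$ is a unit vector.

For $k\le16$, reveal $e$ before every such response. The unrevealed part of $Z$ keeps its prior law, so $\mathbb E\|\bar m\|^2\le n\le256n/k^2$.

Now let $\kappa\ge16$. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $[0,\frac14]$ and $\frac\pi2$ on $[\frac12,\infty)$. With $\gamma=B^\top u_t$, raise a public flag with probability $\cos^2\varphi(\|\gamma\|/\sqrt\kappa)$. If the flag is raised, reveal $e$ before giving the response. A flag implies $\|\gamma\|\le\sqrt\kappa/2$, and its absence implies $\|\gamma\|\ge\sqrt\kappa/4$. Let $J$ be the number of flags.

*The posterior.* The likelihood factor of round $t$ is
$$
\ell_t=\begin{cases}
\cos^2\varphi(\|\gamma\|/\sqrt\kappa)&\text{if flagged},\\[4pt]
\sin^2\varphi(\|\gamma\|/\sqrt\kappa)\,\dfrac1{\|\gamma\|}\,q\Big(\dfrac{y_t-\varepsilon\langle u_t,m\rangle}{\|\gamma\|}\Big)&\text{otherwise}.
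\end{cases}
$$
It is a bounded Lipschitz function of $Z^\top u_t$. A response that follows a reveal carries no further information about $PZ$, and we set $\ell_t=1$ when $Pu_t=0$.

Each observation multiplies the posterior density by its factor. Each reveal restricts that density to a slice, in a direction determined by the transcript. By induction, the posterior of $PZ$ is always proportional to the standard Gaussian density times $\prod_s\ell_s$.

*The score.* Write $[\Xi,\eta]=P\,\nabla_Z\sum_s\log\ell_s$, evaluated at the true $Z$, where $\Xi$ corresponds to $B$ and $\eta$ to $m$. Before any reveal, round $t$ adds $ea_t^\top$ to $\Xi$ and $eb_t$ to $\eta$. Here $a_t$ and $b_t$ are the derivatives of $\log\ell_t$ with respect to $\gamma$ and $\langle u_t,m\rangle$. Given $Z$ and the past, both have mean zero. By (8), their conditional second moments satisfy
$$
\mathbb E\|a_t\|^2\le\frac{4\|\varphi'\|_\infty^2}\kappa+\frac3{\kappa/16}\le\frac C\kappa,\qquad
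\mathbb Eb_t^2\le\frac{2\kappa\varepsilon^2}{\kappa/16}=32\varepsilon^2.
$$
Revealing $e$ lowers $\|\Xi\|_F^2$ by exactly $\|\Xi^\top e\|^2$, and lowers $\|\eta\|^2$ by exactly $\langle\eta,e\rangle^2$. Therefore
$$
\mathbb E\sum_{\text{reveals}}\|\Xi^\top e\|^2\le\frac{Cn}\kappa,\qquad
\mathbb E\|\eta_{\mathrm{final}}\|^2+\mathbb E\sum_{\text{reveals}}\langle\eta,e\rangle^2\le32n\varepsilon^2. \tag{9}
$$

*The number of flags.* Condition on the transcript just after a flag and before its reveal. Let $z=B^\top e$ and $\sigma=\Xi^\top e$. Then $\gamma=z+z_0$ for a known vector $z_0$. Apply (7) with the field $z+2z_0$ in the coordinates $z$, and zero in all others:
$$
\mathbb E\|\gamma\|^2-\|z_0\|^2-\kappa=\mathbb E\langle\gamma+z_0,\sigma\rangle.
$$
Since $\|\gamma\|\le\sqrt\kappa/2$,
$$
\tfrac34\kappa+\|z_0\|^2\le\big(\tfrac12\sqrt\kappa+\|z_0\|\big)\,\mathbb E\|\sigma\|.
$$
The left side is at least $\frac12\sqrt\kappa\,(\frac12\sqrt\kappa+\|z_0\|)$, so $\mathbb E\|\sigma\|^2\ge\kappa/4$. Summing over flags and using (9) gives
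$$
\mathbb EJ\le Cn/\kappa^2.
$$

*The mean.* At a reveal, (7) applied to the coordinate $\langle m,e\rangle$ gives
$$
\mathbb E\langle m,e\rangle^2=1+\mathbb E\langle m,e\rangle\langle\eta,e\rangle,
$$
and hence $\mathbb E\langle m,e\rangle^2\le2+\mathbb E\langle\eta,e\rangle^2$. After the last round, (7) with constant $F$ shows that $P\bar m$ is the posterior mean of $\eta_{\mathrm{final}}$. The revealed directions are orthonormal, so by (9),
$$
\mathbb E\|\bar m\|^2=\mathbb E\sum_{\text{reveals}}\langle m,e\rangle^2+\mathbb E\|P\bar m\|^2\le2\,\mathbb EJ+32n\varepsilon^2\le C_2n(k^{-2}+\varepsilon^2).\qquad\square
$$
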